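\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\D{{\mathbb D}}
\def\Z{{\mathbb Z}}
\def\eps{\varepsilon}

\title[The resolution limit of sampling]{The resolution limit of sampling in an urn and ball model with heavy tailed distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An urn contains $K$ colors, and the numbers of balls per color are i.i.d.\ and heavy tailed, Pareto or Weibull for example. A fraction $p$ of the balls is sampled, either independently or with replacement. We ask up to which size $x$ the colors with exactly $x$ balls can be counted, and what is lost beyond this size. There is a sharp threshold $x\sim c_*\log K$, which does not depend on the distribution. Below it, the relative error is a negative power of $K$, whose optimal exponent is computed. Above it, no test can decide whether the urn has $K^{1-o(1)}$ such colors or none. More generally, sampling acts on the size distribution as an ideal low-pass filter, and we determine its cutoff frequency. For independent sampling, $c_*=p/(4(1-p))$. For sampling with replacement, $c_*$ is given by a harmonic measure and is less than $p/4$.
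\end{abstract}

\keywords{Sampling, harmonic measure, Pareto distribution, Weibull distribution.}
\maketitle

\section{Introduction}

We study the urn and ball scheme of Fricker, Guillemin and Robert~\cite{FGR}, which comes from packet sampling in the Internet. There are $K$ colors, and their sizes, that is, their numbers of balls, are i.i.d.\ and heavy tailed. In the \emph{probabilistic model}, each ball is retained with probability $p$. In the \emph{uniform model}, a fraction $p$ of the balls is drawn with replacement. The observer knows, for each $j\geq1$, the number $W_j$ of colors seen $j$ times.

In~\cite{FGR}, the size distribution is identified by fitting parameters or by rescaling the tail of the sampled sizes; see also Asmussen \emph{et al.}~\cite{AKS}. Both methods rely on the regularity of the distribution. We ask how much of this regularity the sample itself can confirm. Let $N_x$ be the number of colors of size $x$. For which $x$ can $N_x$ be recovered with no assumption on the shape of the distribution? When it cannot, which irregularities go unnoticed? Does the answer depend on the sampling rule?

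All three questions are answered by one function $c(\theta)$ attached to the sampling rule. An oscillation of frequency $\theta$ in the size distribution is detected at sizes below $c(\theta)\log K$ and is undetectable above, even when its relative amplitude is $1$ (Theorem~\ref{filter}). We find that
\[
c(\theta)=\frac{p}{4(1-p)\sin^2(\theta/2)}\qquad\text{and}\qquad
\frac{\tanh p}{4\sin^2(\theta/2)}\leq c(\theta)<\frac{p}{4\sin^2(\theta/2)}
\]
in the probabilistic and the uniform model, respectively. The first feature to disappear is parity, at the size $c(\pi)\log K$. Below this size, $N_x$ is estimated with a polynomially small relative error, and we obtain the best exponent (Theorems~\ref{upper} and~\ref{lower}). Above it, the hypothesis $N_x=0$ cannot be rejected.

The uniform model is presented in~\cite{FGR} as the more accurate one, on the basis of the error terms in the Poisson approximations. In terms of the information carried by the sample, the order is the opposite. The probabilistic model with rate $p$ resolves every frequency that the uniform model with rate $r$ resolves if and only if $r\leq p/(1-p)$.

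Hohn and Veitch~\cite{HV} treated the inversion of sampling as a problem of analytic continuation, and Murai \emph{et al.}~\cite{MRTW} showed that unbiased estimation breaks down for heavy tails when $p<1/2$. Polyanskiy, Suresh and Wu~\cite{PSW} obtained sharp rates for independent erasures from the three lines theorem. For the total number of colors, see~\cite{PW,WY}. The closest work is that of Jana, Polyanskiy and Wu~\cite{JPW}, on the probabilistic model and the worst case over urns with at most $k$ balls. They show that $N_x/k$ is estimated at a polynomial rate if $x=o(\log k)$, and no faster than $(\log k)^{-2}$ for some $x$ of order $\log k$, with bounds that do not locate the transition. Their Remark~8 notes that the Taylor coefficients of $\exp(-\lambda(1+z)/(1-z))$ change behavior at the index $\lambda/2$. This is the mechanism behind our value of $c(\pi)$ in that model. We take from these papers the use of minimum distance estimators and of bounds on generating functions. To our knowledge, the sharp threshold, the exponent, the description of the undetectable patterns around a fixed distribution, and the comparison of the two rules are new.

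The paper is arranged as follows. Section~\ref{notation} defines the function $c$ and collects the basic tools. The estimation of $N_x$ is studied in Section~\ref{estimation}, and the undetectable patterns are described in Section~\ref{patterns}. The two sampling rules are compared in Section~\ref{comparison}. Section~\ref{conclusion} contains some concluding remarks.

\section{Notation and basic results}\label{notation}

\subsection{Definitions and assumptions}

An urn has $v_i\geq1$ balls of color $i$, $1\leq i\leq K$, and $V=\sum_i v_i$ balls in all. The number of sampled balls of color $i$ is $\tilde v_i$, and $\tilde V=\sum_i\tilde v_i$. The rate $p\in(0,1)$ is fixed and known.
\begin{description}
\item[Probabilistic model] The $\tilde v_i$ are independent and binomial with parameters $(v_i,p)$. We set $\phi(w)=1-p+pw$.
\item[Uniform model] There are $\lfloor pV\rfloor$ independent draws, each giving color $i$ with probability $v_i/V$. We set $\phi(w)=e^{-p(1-w)}$.
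\end{description}
All statements apply to both models unless one is specified. Throughout, $K\to\infty$, $L=\log K$, and $x$ is an integer with $x/L\to y\in(0,\infty)$, unless another range is given. The letter $C$ denotes constants independent of $K$.

The $f$-urn is the urn with $K$ i.i.d.\ sizes of distribution $f=(f_n)$. We fix $f$ with a finite mean, such that $f_n>0$ for all $n\geq n_0$, where $n_0\geq1$, and such that $\lambda_n=\log(f_n/f_{n+1})$ satisfies
\[
\lambda_n\to0,\qquad n(\lambda_{n+1}-\lambda_n)\to0 .
\]
This covers the two families of~\cite{FGR}, rounded up to integers: Pareto with shape parameter $a>1$, and Weibull with $0<\beta<1$. The assumption is used through its consequences
\begin{gather}
\log f_n=o(n),\label{H1}\\
\log(f_{x+k}/f_x)=-\lambda_xk+o(k^2/L)\quad\text{uniformly for }|k|\leq x/2.\label{H2}
\end{gather}
In particular, $f_x=K^{-o(1)}$. A sequence and its generating function are denoted by the same letter.

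\begin{definition}
Let $g$ be a distribution on the positive integers, depending on $K$. Let $d_K$ be the total variation distance between the laws of $(\tilde v_1,\ldots,\tilde v_K)$ in the $f$-urn and in the $g$-urn. Then $g$ is \emph{indistinguishable} from $f$ if $d_K\to0$, and \emph{not separated} from $f$ if $\limsup d_K<1$.
\end{definition}

\subsection{Harmonic measure and the resolution function}

Let $\D$ be the open unit disc and $E=\phi(\overline\D)$. The set $E$ is bounded by an analytic Jordan curve and meets the unit circle only at $1$. Let $\omega(z)$ be the probability that a planar Brownian motion started at $z$ hits $E$ before leaving $\D$. This function is superharmonic in $\D$ and harmonic in $\D\setminus E$. It equals $1$ on $E$. On the rest of the unit circle it vanishes, and it is smooth up to that arc by reflection. We put $\omega=0$ outside $\overline\D$. See~\cite{Ransford,ST} for the potential theory used below.

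\begin{definition}
The \emph{resolution function} and the \emph{error exponent} are
\[
c(\theta)=\lim_{\rho\downarrow0}\frac{\omega(e^{-\rho+i\theta})}{2\rho}\quad(0<|\theta|\leq\pi),\qquad
\gamma(y)=\sup_{\rho>0}\,\bigl(\Phi(\rho)-y\rho\bigr),
\]
where $\Phi(\rho)=\omega(-e^{-\rho})/2$. We set $c(0)=\infty$ and $c_*=c(\pi)$.
\end{definition}

The function $c$ is continuous, and $c(\theta)\to\infty$ as $\theta\to0$ by the computations of Section~\ref{comparison}, which use only this definition.

\begin{lemma}\label{monotone}
The functions $\theta\mapsto\omega(re^{i\theta})$ and $c$ are even and nonincreasing on $[0,\pi]$. The function $\Phi$ is concave. Hence $\gamma(y)>0$ if and only if $y<c_*$.
\end{lemma}

\begin{proof}
Each circle centered at $0$ that meets $E$ does so in an arc centered on the positive axis, possibly the whole circle. Let $z\mapsto z^*$ be the reflection in the diameter through $e^{i\theta_0}$, $0<\theta_0<\pi$, and let $H$ be the half disc containing $(0,1)$. For $z\in H$, $z^*\in E$ implies $z\in E$. Thus $\omega(z)-\omega(z^*)$ is bounded and harmonic in $H\setminus E$, with nonnegative boundary values, and so it is nonnegative. This gives the monotonicity. Consequently $2\Phi(\rho)$ is the minimum of the superharmonic function $\omega$ on $|z|=e^{-\rho}$, which is concave in $\rho$. Finally, $\Phi(0)=0$ and $\Phi'(0)=c_*$.
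\end{proof}

Let $\|\cdot\|$ be the $L^2$ norm on the unit circle with its uniform probability measure.

\begin{lemma}\label{twoconst}
Let $\Delta=\Delta_K$ be analytic in $\D$ and continuous on $\overline\D$, with $|\Delta|\leq C$ and $\|\Delta\circ\phi\|\leq K^{-1/2+o(1)}$. Then $|\Delta|\leq K^{-\omega/2+o(1)}$ uniformly on compact subsets of $\D$, and the Taylor coefficient of index $x$ satisfies $|\Delta_x|\leq K^{-\gamma(y)+o(1)}$.
\end{lemma}

\begin{proof}
Define $\omega_\delta$ as $\omega$, with $E_\delta=\phi((1-\delta)\overline\D)$ in place of $E$. On $E_\delta$ we have $|\Delta|\leq\delta^{-1/2}\|\Delta\circ\phi\|$. The two constants theorem gives $|\Delta|\leq K^{-\omega_\delta/2+o(1)}$. A Brownian path that reaches $E$ enters its interior at once, so $\omega_\delta\uparrow\omega$ as $\delta\downarrow0$, locally uniformly by Dini's theorem. The bound on $\Delta_x$ follows from Cauchy's inequality on $|z|=e^{-\rho}$ and Lemma~\ref{monotone}.
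\end{proof}

The next lemma provides functions for which this estimate is nearly an equality. The discretization used in its proof is classical; see Widom~\cite{Widom}.

\begin{lemma}\label{extremal}
Let $Z$ be a compact subset of $\overline\D\setminus(E\cup\{0\})$ and $\eps>0$. There are $R>1$, $\kappa>0$, and neighborhoods $E'$ of $E$ and $Z'$ of $Z$ with the following property. For large $K$, there is a real power series $S$, divisible by $z^{n_0}$ and convergent in $R\D$, such that
\[
|S|\leq1\text{ in }R\D,\qquad |S|\leq K^{-1/2-\kappa}\text{ in }E',\qquad |S|\geq K^{-\omega/2-\eps}\text{ in }Z'.
\]
\end{lemma}

\begin{proof}
Fix $0<\delta<\min(1/4,\eps/5)$. Define $\omega_R$ as $\omega$, with $R\D$ in place of $\D$. As $R\downarrow1$, $\omega_R$ decreases to $\omega$, uniformly on $Z$. Choose $R$ so that $\omega_R<\omega+\delta$ on $Z$. We have $\omega_R=\int G(\cdot,\zeta)\,d\mu(\zeta)$, where $\mu$ is a finite positive measure on $\partial E$ and
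\[
G(z,\zeta)=-\log\left|\frac{R(z-\zeta)}{R^2-\bar\zeta z}\right|.
\]
By Dini's theorem, $\int\min(G,M)\,d\mu>1-\delta$ on $E$ for some $M$. Approximate $\mu$ weakly by a finite sum of atoms of equal mass $\tau$ on $\partial E$, invariant under conjugation. Its potential is $-\tau\log|B|$, where $B$ is a finite Blaschke product of $R\D$ with real coefficients. If the approximation is close enough, this potential exceeds $1-\delta$ on $E$ and is less than $\omega+\delta$ on $Z$. By continuity, the same inequalities hold in neighborhoods $E'$ and $Z'$. The function $S=(z/R)^{n_0}B^{\lceil(1/2+2\delta)L/\tau\rceil}$ has the required properties.
\end{proof}

\subsection{A criterion for indistinguishability}

In the uniform model the $\tilde v_i$ are dependent, and their sum reveals $V$ up to a bounded error. The following criterion takes this into account.

\begin{lemma}\label{criterion}
Let $g=f+\Delta$ be a distribution on the positive integers, with $\sum_nn|\Delta_n|\to0$. Assume that $\Delta(z)$ converges, and satisfies $|\Delta(z)|\leq CK^{-1/2-\kappa}$, in a fixed neighborhood $E'$ of $E$, where $\kappa>0$. Then $g$ is indistinguishable from $f$.
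\end{lemma}

\begin{proof}
For a sequence $u$, define $\tilde u$ by $\tilde u(w)=u(\phi(w))$. Choose $\varrho>1$ with $\phi(\varrho\overline\D)\subset E'$. Cauchy's inequality gives $|\tilde\Delta_j|\leq CK^{-1/2-\kappa}\varrho^{-j}$. By~\eqref{H1}, and by keeping in $\tilde f_j$ only one size close to $j/p$, we have $\tilde f_j>0$ and $\log\tilde f_j=o(j)$. Hence
\begin{equation}\label{chi}
K\sum_j\tilde\Delta_j^2/\tilde f_j\leq CK^{-2\kappa}.
\end{equation}
In the probabilistic model, the $\tilde v_i$ are i.i.d.\ with law $\tilde f$ or $\tilde g$. The left-hand side of~\eqref{chi} bounds the relative entropy of the two samples, and Pinsker's inequality concludes.

In the uniform model, put $p'=p+K^{-1/3}$. Given the urn, let $Y_i$ be independent Poisson variables with means $p'v_i$. Since $V\geq K$, we have $\sum_iY_i\geq pV$ with probability tending to $1$. Selecting $\lfloor pV\rfloor$ of these draws at random then produces a uniform sample. It therefore suffices to compare the laws of $(Y_1,\ldots,Y_K,V)$. Relation~\eqref{chi} remains true with $p'$ in place of $p$.

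Let $\Delta^-$ be the negative part of $\Delta$, and write
\[
f=f^0+f^1,\qquad g=f^0+g^1,\qquad f^0=(1-1/L)(f-\Delta^-).
\]
All these sequences are nonnegative, $f^1\geq f/L$, and $\sum_nn(f^1_n+g^1_n)\to0$. Mark the colors whose size comes from $f^1$ or $g^1$, using the same marked set $I$ in both urns. Given $I$, the relative entropy between the two laws of $(Y_i)_{i\in I}$ has mean at most $KL\sum_j\tilde\Delta_j^2/\tilde f_j\to0$. These two vectors can thus be coupled to agree with probability tending to $1$. In the $f$-urn,
\[
\E\Bigl(\sum_{i\in I}(v_i-Y_i/p')\Bigr)^2=\frac K{p'}\sum_nnf^1_n=o(K),
\]
and similarly in the $g$-urn. Under the coupling, the total sizes of the marked colors therefore differ by $o(\sqrt K)$ in probability.

The unmarked colors have the same law in both urns. With probability tending to $1$, a positive proportion of them have $Y_i=0$ and $v_i\in\{n_0,n_0+1\}$. Given the set of these colors and all the other variables, their total size is a translated binomial variable with variance of order $K$. A shift by $o(\sqrt K)$ changes its law by $o(1)$ in total variation. This completes the proof.
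\end{proof}

\section{Estimation of the number of colors of a given size}\label{estimation}

\subsection{Bounds for the error}

To an urn and its sample we associate the polynomials
\[
\Psi(z)=\sum_{n\geq1}N_n(1-z^n),\qquad \Psi_{\rm obs}(w)=\sum_{j\geq1}W_j(1-w^j)=\sum_{i=1}^K(1-w^{\tilde v_i}).
\]

\begin{lemma}\label{noise}
For every urn, $\E\|\Psi_{\rm obs}-\Psi\circ\phi\|^2\leq CV$.
\end{lemma}

\begin{proof}
Fix $|w|=1$. In the probabilistic model, $\Psi_{\rm obs}(w)$ has mean $\Psi(\phi(w))$ and variance at most $K$. In the uniform model, changing one draw changes $\Psi_{\rm obs}(w)$ by at most $4$, so its variance is at most $8V$ by the Efron--Stein inequality. The total variation distance between the binomial law with parameters $(m,q)$ and the Poisson law with mean $mq$ is at most $q$; see~\cite{BHJ} and~\cite[Proposition~1]{FGR}. Allowing for the rounding of $pV$, the law of $\tilde v_i$ is within $2v_i/V$ of the Poisson law with mean $pv_i$. The bias is therefore at most $4$.
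\end{proof}

Among the urns with at most $2\tilde V/p$ balls, choose one whose polynomial $\widehat\Psi$ minimizes $\|\Psi_{\rm obs}-\widehat\Psi\circ\phi\|$. Let $\widehat N_n$ be its number of colors of size $n$. This estimator uses only $p$ and the $W_j$, $j\geq1$.

\begin{theorem}\label{upper}
For any sequence of urns with $K$ colors and $V\leq CK$, and any $\eps>0$,
\[
\P\bigl(|\widehat N_x-N_x|\leq K^{1-\gamma(y)+\eps}\bigr)\to1 .
\]
\end{theorem}

\begin{proof}
With probability tending to $1$, $pV/2\leq\tilde V\leq2pV$ and $\|\Psi_{\rm obs}-\Psi\circ\phi\|\leq L\sqrt K$. The true urn is then a candidate in the minimization. The function $\Delta=(\widehat\Psi-\Psi)/K$ satisfies $|\Delta|\leq C$ in $\D$ and $\|\Delta\circ\phi\|\leq2L/\sqrt K$, and Lemma~\ref{twoconst} applies.
\end{proof}

\subsection{Optimality of the exponent}

The exponent cannot be improved, even if the size distribution is known to be uniformly close to $f$.

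\begin{theorem}\label{lower}
Let $y<c_*$ and $\eps>0$. There is a distribution $g$, indistinguishable from $f$, such that $g_n=(1+o(1))f_n$ uniformly in $n$ and
\[
|g_x-f_x|\geq K^{-\gamma(y)-\eps}\quad\text{for large }K.
\]
\end{theorem}

Since $\gamma(y)<1/2$ and $N_x$ has standard deviation at most $\sqrt K$, it follows that no estimator of $N_x$ has an error $O(K^{1-\gamma(y)-2\eps})$ in probability in both urns, for small $\eps$.

\begin{proof}
Assume first that $E$ does not meet $[-1,0)$. Then $\Phi$ is smooth, concave and bounded, so $\Phi'$ takes every value in $(0,c_*)$. Choose $y'<y$ close to $y$, and $\rho$ with $\Phi'(\rho)=y'$, so that $\gamma(y')=\Phi(\rho)-y'\rho$. Fix a small $\delta<y-y'$. Take $S$ from Lemma~\ref{extremal}, with $Z=\{-e^{-\rho}\}$ and a parameter $\eps_1$ to be chosen.

By the two constants theorem, $|S|\leq K^{-\omega/2}$ in $\D$. Hence $|S_n|\leq K^{-\Phi(\rho')}e^{\rho'n}$ for every $\rho'>0$. Use $\rho'=\rho-t$ for $n>(y'+\delta)L$ and $\rho'=\rho+t$ for $n<(y'-\delta)L$. For a small fixed $t>0$, this gives
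\[
\sum_{|n/L-y'|>\delta}|S_n|e^{-\rho n}\leq CK^{-\Phi(\rho)-t\delta/2}.
\]
On the other hand, $|S(-e^{-\rho})|\geq K^{-\Phi(\rho)-\eps_1}$. If $\eps_1<t\delta/4$, there is therefore an index $m$ with $|m/L-y'|\leq\delta$, so that $m\leq x$, and
\[
|S_m|\geq K^{-\gamma(y')-\delta\rho-2\eps_1}.
\]
Put $T(z)=K^{-\eps_1}z^{x-m}S(z)$. As $\gamma$ is continuous, the parameters can be chosen so that $|T_x|\geq K^{-\gamma(y)-\eps}$. After shrinking $E'$, we have $|T|\leq K^{-1/2-\kappa}$ in $E'$. Moreover, $|T_n|\leq K^{-\eps_1}\min(1,R^{x-n})$. By~\eqref{H1}, this gives $|T_n|\leq K^{-\eps_1/2}f_n$ for $n\geq n_0$, while $T_n=0$ for $n<n_0$. Lemma~\ref{criterion} applies to $\Delta(z)=T(z)-T(1)z^{n_0}$.

The remaining case is the probabilistic model with $p>1/2$. There $\Phi$ is smooth on $[0,\rho_0]$ and equals $1/2$ afterwards, where $e^{-\rho_0}=2p-1$. Let $y_0=\Phi'(\rho_0-)$. The above argument applies if $y>y_0$. If $y\leq y_0$, then $\gamma(y)=1/2-y\rho_0$. Take $y_1>y_0$ and $\nu=y/y_1$, construct $T$ with $(K^\nu,y_1)$ in place of $(K,y)$, and multiply it by $K^{-(1-\nu)/2}$. The bound in $E'$ keeps the same form. The resulting exponent $(1-\nu)/2+\nu\gamma(y_1)$ tends to $\gamma(y)$ as $y_1\downarrow y_0$.
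\end{proof}

\section{Undetectable patterns}\label{patterns}

The \emph{spectrum} of a bounded sequence $(u_k)_{k\in\Z}$ is the support of the distribution $\sum_ku_ke^{ik\theta}$ on $\mathbb R/2\pi\Z$. Let $\langle t\rangle$ be the distance from $t$ to $2\pi\Z$, and let $\Theta(\zeta)=\sum_{k\in\Z}e^{\zeta k-k^2/L}$. Poisson summation gives $\Theta(\zeta)=\sqrt{\pi L}\sum_\ell e^{L(\zeta-2\pi i\ell)^2/4}$. Hence, for bounded real $\rho$,
\begin{equation}\label{theta}
|\Theta(\rho+it)|+|\Theta'(\rho+it)|\leq K^{(\rho^2-\langle t\rangle^2)/4+o(1)}.
\end{equation}

The main step is to show that an oscillation of high frequency can be hidden by adding a polynomially small correction. The heavy tail is what leaves room for this correction.

\begin{proposition}\label{packet}
Let $0<y_1<y_2$, and let $\Sigma$ be a compact set on which $c<y_1$. There are $\kappa>0$ and a neighborhood $E'$ of $E$ with the following property. Let $x\in[y_1L,y_2L]$ be an integer and $u$ a real sequence with $|u_k|\leq C$ and spectrum in $\Sigma$. For large $K$, there is a real power series $\Delta$, divisible by $z^{n_0}$, with $\Delta(1)=0$, which converges and satisfies $|\Delta|\leq CK^{-1/2-\kappa}$ in $E'$, and such that
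\begin{equation}\label{shape}
\frac{\Delta_n}{f_n}=u_{n-x}\,e^{-(1+o(1))(n-x)^2/L}+O(K^{-\kappa}),\qquad n\geq n_0.
\end{equation}
The estimates are uniform in $n$, $x$ and $u$.
\end{proposition}

\begin{proof}
Choose $\theta_1\in(0,\pi)$ and $\delta>0$ such that $c(\theta_1)<y_1$ and $\langle\theta\rangle\geq\theta_1+2\delta$ on $\Sigma$. Consider the Laurent series
\[
Q(z)=f_x\sum_{k\in\Z}u_ke^{-\lambda_xk-k^2/L}z^{x+k}.
\]
By~\eqref{H2} for $|n-x|\leq x/2$, and by~\eqref{H1} otherwise, its coefficients $Q_n$ satisfy~\eqref{shape} for some $\kappa>0$. For bounded real $\rho$, Relation~\eqref{theta} gives
\begin{align}
|Q(e^{-\rho+it})|&\leq e^{-\rho x}K^{\rho^2/4+o(1)}&&\text{for all }t,\label{Q1}\\
|Q(e^{-\rho+it})|&\leq e^{-\rho x}K^{(\rho^2-\delta^2)/4+o(1)}&&\text{for }\langle t\rangle\leq\theta_1.\label{Q2}
\end{align}
For~\eqref{Q2}, let $\chi$ be a smooth function equal to $1$ near $\Sigma$ and supported within distance $\delta$ of $\Sigma$. The sum $\sum_ku_ke^{\zeta k-k^2/L}$ is obtained by applying the Fourier transform of $u$ to $\chi(\theta)\Theta(\zeta-i\theta)$. It is therefore bounded by $C$ times the $C^1$ norm of this function.

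Fix $\rho>0$ so small that the sector
\[
Z=\{re^{it}:\ e^{-\rho}\leq r\leq1,\ \langle t\rangle\geq\theta_1\}
\]
does not meet $E$, and
\[
\frac{\omega(e^{-\rho+i\theta_1})}2+\frac{\rho^2}4<y_1\rho,\qquad
\frac{\max_Z\omega}2+\frac{\rho^2}4<\frac{\delta^2}4 .
\]
The first inequality is possible because $c(\theta_1)<y_1$. Take $S$ from Lemma~\ref{extremal}, with $\eps$ less than half the slack in both inequalities. Enlarge $Z$ to a sector $Z_1\subset Z'$ with outer radius $R_1\in(1,R)$. Let $\Gamma_+$ be the outer arc of $Z_1$ and $\Gamma_-$ the rest of its boundary, both positively oriented. If $R_1$ is close enough to $1$, then for some $\kappa_1>0$,
\[
|Q/S|\leq K^{-\kappa_1}\text{ on }\Gamma_-,\qquad |Q/S|\leq K^C\text{ on }\Gamma_+ .
\]
Here we used~\eqref{Q1} and Lemma~\ref{monotone} on the inner arc, and~\eqref{Q2} on the two radial sides.

Define
\[
T(z)=\frac{S(z)}{2\pi i}\int_{\Gamma_+}\frac{Q(\zeta)}{S(\zeta)}\,\frac{d\zeta}{\zeta-z},\qquad|z|<R_1 .
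\]
This is a real power series divisible by $z^{n_0}$, and $|T_n|\leq K^CR_2^{-n}$ for a fixed $R_2\in(1,R_1)$. Since $S$ has no zero in $Z_1$, Cauchy's formula gives, for $z\notin\Gamma_-$,
\begin{equation}\label{cauchy}
T(z)=Q(z)\mathbf 1_{Z_1}(z)-\frac{S(z)}{2\pi i}\int_{\Gamma_-}\frac{Q(\zeta)}{S(\zeta)}\,\frac{d\zeta}{\zeta-z}.
\end{equation}
Shrink $E'$ so that it lies in $R_1\D$ at a positive distance from $Z_1$. Then~\eqref{cauchy} shows that $|T|\leq CK^{-1/2-\kappa}$ in $E'$.

On the unit circle, $|S|\leq1$, and $\int_{\Gamma_-}|d\zeta|/|\zeta-z|$ is integrable in $z$, having only logarithmic singularities. Outside $Z_1$, the function $Q$ is bounded on this circle by~\eqref{Q2}. Hence $\int_{|z|=1}|T-Q|\,|dz|\leq K^{-\kappa_2}$ for some $\kappa_2>0$, and $|T_n-Q_n|\leq K^{-\kappa_2}$ for all $n$. For any fixed $A$, this is at most $K^{-\kappa_2/2}f_n$ when $n_0\leq n\leq AL$, by~\eqref{H1}. If $A$ is large, both $|T_n|$ and $|Q_n|$ are at most $f_n/K$ when $n>AL$. Thus $\Delta(z)=T(z)-T(1)z^{n_0}$ has the required properties, after reducing $\kappa$.
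\end{proof}

We can now describe the ratios $g_n/f_n$ that are compatible with the sample.

\begin{theorem}\label{filter}
Let $x/L\to y>0$.
\begin{enumerate}
\item Let $(h_k)_{k\in\Z}$ be a bounded nonnegative sequence such that the spectrum of $h-1$ is contained in $\{c<y\}$. There is $\eps>0$ such that, for every $A>0$, some distribution $g$ indistinguishable from $f$ satisfies
\[
g_{x+k}/f_{x+k}-h_k\to0\quad\text{uniformly for }-\eps L\leq k\leq AL.
\]
\item Conversely, let $g$ be any distribution not separated from $f$. Then $g_{x+k}/f_{x+k}$ is bounded for each $k$. Every pointwise limit $(h_k)$ of these ratios along a subsequence is bounded, and the spectrum of $h-1$ is contained in $\{c\leq y\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose $\eps$ so that $c<y-2\eps$ on the spectrum of $h-1$. For each integer $x'\in[(y-2\eps)L,(y+A+1)L]$, apply Proposition~\ref{packet} at $x'$ with $u_k=h_{x'-x+k}-1$. Add the resulting series and divide by $\sqrt{\pi L}$. We obtain a series $\Delta$ with $\Delta(1)=0$, $|\Delta|\leq K^{-1/2-\kappa/2}$ in $E'$, and
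\[
\Delta_n/f_n=(h_{n-x}-1)\chi_n+O(K^{-\kappa/2}),\qquad n\geq n_0.
\]
Here $0\leq\chi_n\leq1+o(1)$ uniformly, $\chi_n\to0$ for fixed $n$, and $\chi_n\to1$ uniformly for $-\eps L\leq n-x\leq AL$. If $\vartheta\uparrow1$ slowly enough, $g=f+\vartheta\Delta$ is a probability distribution. By dominated convergence, $\sum_nn|\Delta_n|\to0$, and Lemma~\ref{criterion} applies.

(2) Put $\Delta=g-f$. In any urn with i.i.d.\ sizes, $\Psi(z)$ has variance at most $K$ for $|z|\leq1$. With Lemma~\ref{noise}, this shows that the event
\[
\mathcal A=\Bigl\{\tilde V\leq2pK\sum_nnf_n,\quad\|\Psi_{\rm obs}-K(1-f\circ\phi)\|\leq L\sqrt K\Bigr\}
\]
has probability tending to $1$ in the $f$-urn. Its probability in the $g$-urn is therefore bounded away from $0$. In the $g$-urn, with probability tending to $1$,
\[
V\leq2\tilde V/p,\quad\|\Psi_{\rm obs}-\Psi\circ\phi\|\leq\sqrt{LV},\quad\|\Psi\circ\phi-K(1-g\circ\phi)\|\leq\sqrt{LK}.
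\]
These events intersect $\mathcal A$, so $\|\Delta\circ\phi\|\leq2L/\sqrt K$ for large $K$, and Lemma~\ref{twoconst} applies. If $y<c_*$, it gives $g_{x+k}/f_{x+k}\to1$, which is the claim.

Assume $y\geq c_*$, and take $0<\theta_0<\theta_1$ with $c(\theta_1)>y$. For $|\theta|\leq\theta_0$ and $\rho>0$,
\[
\sum_k\Delta_{x+k}e^{\lambda_xk-k^2/L}e^{ik\theta}
=\frac1{2\pi}\int_{-\pi}^\pi\Delta(e^{-\rho+it})\,e^{(\rho-it)x}\,\Theta(\lambda_x+\rho+i(\theta-t))\,dt .
\]
By Lemma~\ref{twoconst} and~\eqref{theta}, the integrand is at most $K$ to the power
\[
y\rho+\rho^2/4-\omega(e^{-\rho+it})/2-\langle t-\theta\rangle^2/4+o(1).
\]
For $|t|\leq\theta_1$, Lemma~\ref{monotone} gives $\omega(e^{-\rho+it})/2\geq c(\theta_1)\rho+O(\rho^2)$. For $|t|>\theta_1$, we have $\langle t-\theta\rangle\geq\theta_1-\theta_0$. Fixing a small $\rho$, we find that the sum is $O(K^{-\kappa})$ for some $\kappa>0$, uniformly in $|\theta|\leq\theta_0$.

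Let $b_k=e^{\lambda_xk-k^2/L}g_{x+k}/f_x\geq0$. Call a sequence $\varphi$ admissible if it is the sequence of Fourier coefficients of a smooth function supported in $(-\theta_0,\theta_0)$. Integrate the last estimate against this function and divide by $f_x=K^{-o(1)}$. By~\eqref{H1} and~\eqref{H2}, the numbers $e^{\lambda_xk-k^2/L}f_{x+k}/f_x$ are uniformly bounded and tend to $1$ for each $k$. Hence
\begin{equation}\label{weak}
\sum_k\varphi_kb_k\longrightarrow\sum_k\varphi_k\qquad\text{for every admissible }\varphi.
\end{equation}

Let $\psi\geq0$ be a Schwartz function with $\psi(0)=1$ and a compactly supported Fourier transform. For $\theta$ in a compact subset of $(-\theta_0,\theta_0)$ and small $\delta$, the sequences
\[
\psi(\delta(k-k_0)),\qquad k^2\psi(\delta k),\qquad\psi(\delta k)e^{ik\theta}
\]
are admissible. With the first one, \eqref{weak} bounds $\limsup b_{k_0}$ by a constant independent of $k_0$. Since $b_k=(1+o(1))g_{x+k}/f_{x+k}$, this proves the boundedness assertions. With the second one, it shows that $\sum_{|k|>M}\psi(\delta k)b_k\leq C/M^2$. We may thus pass to the limit term by term with the third one, and get
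\[
\sum_k(h_k-1)\psi(\delta k)e^{ik\theta}=0 .
\]
Letting $\delta\to0$, we see that the spectrum of $h-1$ avoids $(-\theta_0,\theta_0)$. These intervals exhaust $\{c>y\}$.
\end{proof}

\begin{corollary}[Threshold]\label{threshold}
In the $f$-urn, $N_x=K^{1-o(1)}$ with probability tending to $1$. If $y<c_*$, then $\widehat N_x/N_x\to1$ in probability. If $y>c_*$, there is a distribution $g$, indistinguishable from $f$, with $g_x=0$.
\end{corollary}

\begin{proof}
The first two assertions follow from~\eqref{H1} and Theorem~\ref{upper}. For the last one, apply Proposition~\ref{packet} with $u_k=-(-1)^k$ and $\Sigma=\{\pi\}$. Put $g=f+\vartheta\Delta$ with $\vartheta=-f_x/\Delta_x=1+O(K^{-\kappa})$. Then $g_x=0$, and $g_n/f_n\geq1-e^{-1/(2L)}-O(K^{-\kappa})>0$ for the other $n\geq n_0$. Lemma~\ref{criterion} applies.
\end{proof}

The next result concerns urns in which the balls of a color come in packs of $d$.

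\begin{corollary}[Packs of balls]
Let $d\geq2$ be an integer. If $y>c(2\pi/d)$, there is a distribution $g$, indistinguishable from $f$, such that $g_{x+k}/f_{x+k}$ tends to $d$ when $d$ divides $k$ and to $0$ otherwise. If $y<c(2\pi/d)$, every $g$ with this property satisfies $d_K\to1$, and every $g$ not separated from $f$ satisfies $\limsup g_x/f_x\leq d$.
\end{corollary}

\begin{proof}
The spectrum of $d\mathbf 1_{d\Z}-1$ is $\{2\pi m/d:1\leq m<d\}$. The first two claims therefore follow from Theorem~\ref{filter}, whose second part also holds along subsequences of $K$. For the last one, let $\varphi_k=(\sin(\pi k/d)/(\pi k/d))^2$, with $\varphi_0=1$. Its Fourier transform is supported in $[-2\pi/d,2\pi/d]$, which does not meet the spectrum of $h-1$ for any limit $h$. Hence $h_0\leq\sum_k\varphi_kh_k=\sum_k\varphi_k=d$.
\end{proof}

\section{Comparison of the two sampling rules}\label{comparison}

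Let $\mathcal P(z)=\Re\frac{1+z}{1-z}$. This is a positive harmonic function in $\D$, and
\[
\lim_{\rho\downarrow0}\frac{\mathcal P(e^{-\rho+i\theta})}{2\rho}=\frac1{4\sin^2(\theta/2)}.
\]

\subsection{Probabilistic model}

Here $E$ is the closure of the disc $\{\mathcal P>(1-p)/p\}$, so that $\omega=\min(1,p\mathcal P/(1-p))$. It follows that
\begin{equation}\label{cprob}
c(\theta)=\frac{c_*}{\sin^2(\theta/2)},\qquad c_*=\frac p{4(1-p)},
\end{equation}
and $\Phi(\rho)=\min(1/2,2c_*\tanh(\rho/2))$. For $y<c_*$, the maximization gives
\[
\gamma(y)=2c_*t-y\log\frac{1+t}{1-t},\qquad t=\min\left(\sqrt{1-y/c_*},\ \frac{1-p}p\right).
\]
As $y\to0$, this tends to $\min(1,p/(1-p))/2$, the exponent found in~\cite{PW} for the total number of colors.

\subsection{Uniform model}

\begin{proposition}\label{uniform}
In the uniform model,
\[
\frac{\tanh p}{4\sin^2(\theta/2)}\leq c(\theta)<\frac p{4\sin^2(\theta/2)},\qquad\lim_{\theta\to0}\theta^2c(\theta)=p .
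\]
Moreover, $c_*=p/4-\pi^2p^3/144+O(p^5)$ as $p\to0$.
\end{proposition}

\begin{proof}
Write $z=e^{-s}$ and $\sigma=\Re s$. Then $\partial E$ corresponds to the circle $|s|^2=2p\sigma$, and
\[
\mathcal P=\Re\coth(s/2)=\sum_{k\in\Z}\Re\frac2{s-2\pi ik}.
\]
On $\partial E\setminus\{1\}$, the term $k=0$ equals $1/p$. With $\ell=2\pi k$, the terms $\pm k$ add up to
\[
T_\ell=\frac{4\sigma(\ell^2+2p\sigma)}{(\ell^2-2p\sigma)^2+4\ell^2\sigma^2}\leq\frac{C\sigma}{\ell^2}.
\]
The difference between the value of $T_\ell$ at $\sigma=2p$ and its value at $\sigma$ has the sign of $(2p-\sigma)(\ell^2-6p\sigma)$, which is nonnegative. Hence, on $\partial E\setminus\{1\}$,
\[
1/p<\mathcal P\leq\min(\coth p,\ 1/p+C\sigma).
\]
The disc $\{\mathcal P>\coth p\}$ meets $E$ but not $\partial E$, so it lies in $E$. Thus $\mathcal P$ is bounded in $\D\setminus E$, and the maximum principle gives there
\[
(\tanh p)\,\mathcal P\leq\omega,\qquad0<p\mathcal P-\omega\leq C\log(1/|z|).
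\]
Taking normal derivatives at the unit circle proves the first two assertions. The strict inequality follows from Hopf's lemma.

For the expansion, let $\psi(s)=\pi p\cot(\pi p/s)-s$. Its real part vanishes on the imaginary axis and equals $-\sigma$ on the circle $|s|^2=2p\sigma$. For $|s|\geq1$, $\psi(s)=-\pi^2p^2/(3s)+O(p^4|s|^{-3})$. The function
\[
\omega_1=p\,\Re\coth(s/2)+\frac p6\sum_{k\in\Z}\Re\,\psi(s-2\pi ik)
\]
is bounded and harmonic in $\D\setminus E$, and vanishes on the unit circle except at $1$. Since $\coth(s/2)=2/s+s/6+O(s^3)$, it equals $1+O(p^4)$ on $\partial E$. Therefore $\omega=(1+O(p^4))\omega_1$. At $s=\sigma+i\pi$ we have
\[
\omega_1=p\,(1-\pi^2p^2/36)\tanh(\sigma/2)+O(p^5\sigma),
\]
and the result follows.
\end{proof}

Relation~\eqref{cprob} and Proposition~\ref{uniform} give the exchange rate between the two rules.

\begin{corollary}
Let $p,r\in(0,1)$. Denote by $c^{\rm P}_p$ and $c^{\rm U}_r$ the resolution functions of the probabilistic model with rate $p$ and of the uniform model with rate $r$. Then $c^{\rm U}_r\leq c^{\rm P}_p$ at all frequencies if and only if $r\leq p/(1-p)$. The reverse inequality holds at all frequencies if $\tanh r\geq p/(1-p)$. Neither holds in the nonempty range $4c^{\rm U}_r(\pi)<p/(1-p)<r$.
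\end{corollary}

In the last case, Theorem~\ref{filter} shows that each rule detects a pattern that is hidden from the other. The probabilistic rule detects parity at larger sizes, and the uniform rule detects slow oscillations at larger sizes.

\section{Concluding remarks on sampling and inference}\label{conclusion}

The size up to which an urn can be resolved depends on the sampling rule and on $\log K$, but not on the heavy tailed distribution. The Pareto and Weibull families have the same threshold, the same error exponent and the same undetectable patterns. The weight of the tail enters only through the fact that there are $K^{1-o(1)}$ colors of each size of order $\log K$.

The threshold is small at the rates used in packet sampling. For $p=1/100$, the equation $c_*\log K=10$ gives $\log K$ close to $4000$. This explains the role of the distributional assumptions in~\cite{FGR}: beyond the threshold, the regularity of the size distribution from one integer to the next has to be assumed, because the sample cannot confirm it.

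Our results are asymptotic in $K$ for fixed $p$. We have not treated the critical frequencies, where $c(\theta)=y$, nor rates $p$ that tend to $0$ with $K$. In the uniform model, $c$ is characterized exactly by a Dirichlet problem, but we do not know a closed form for it.

\end{document}
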